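# A Short Convergence Proof for Stabilized Proximal-Point Methods in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

S-DANE and Acc-S-DANE, introduced by Jiang, Rodomanov and Stich, are federated methods that exploit second-order similarity and solve their local subproblems only to constant relative accuracy. Their existing analysis tracks the drift of the local models around their average. We show that this is unnecessary. Both methods are invariant under adding linear terms with zero sum to the client objectives. When analyzing a round, we may therefore assume that all client gradients coincide at its output. Each client then performs an ordinary inexact proximal step on its own function, and one completed square gives the estimate needed by both methods. We recover the convergence theorems for S-DANE, with full and partial participation, and for Acc-S-DANE, with the original assumptions and no loss in the constants.

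## 1 Introduction

In federated optimization, a server minimizes an average of functions held by different clients, and the main cost is the number of communication rounds. DANE [2] reduces this cost by assigning each client a regularized subproblem with a drift correction. Its round complexity depends on the second-order dissimilarity $\delta$ of the clients rather than on their smoothness [3]. Its guarantee, however, asks for increasingly accurate local solutions.

Jiang, Rodomanov and Stich [1] removed this requirement with S-DANE, and accelerated the method to obtain Acc-S-DANE. On one machine, such schemes have a short classical analysis. With several machines, gradients and function values come from different functions at different points, and most of the proof in [1] is spent reconciling them. This paper reduces the distributed case to the classical one by a normalization.

**Contributions.**

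- We prove a single estimate for one round (Lemma 1). Its proof consists of the normalization and three displayed inequalities.
- We deduce the main guarantees for S-DANE (Theorem 2) and Acc-S-DANE (Theorem 4), each through one chain of inequalities.
- The same lemma covers S-DANE with client sampling and stochastic local solvers (Theorem 3).

The algorithms and rates are due to [1], and our contribution is the proof. It uses no result of [1], and nothing beyond elementary inequalities. Table 1 compares the two arguments.

| | Proof in [1] | This paper |
|---|---|---|
| Estimate for one round | Lemmas 15 and 16; the latter is redone as Lemma 23 for acceleration | Lemma 1, shared by both methods |
| Drift of the local models | Tracked through three variance decompositions | Never estimated |
| Cross terms | Three applications of Young's inequality for each method | One completed square and $\lVert a-b\rVert^2\le 2\lVert a\rVert^2+2\lVert b\rVert^2$ |
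| Server step | Norm of the averaged gradient is expanded | Only its minimizing property is used |

*Table 1: Ingredients of the full-participation proofs.*

**Related Work.** The closest argument is that of [1]. It already uses convexity at the averaged point, and our normalized gradients appear in its Lemma 15. What changes here is that we normalize first and complete the square on each client *before* averaging, so the drift terms do not arise. Takezawa et al. [4] extended the methods to decentralized networks, with larger constants, and Wang [5] applies the accelerated theorem as a black box. The recent analysis of SCAFFOLD by Tovmasyan et al. [6] also works through the disagreement between local models. We know of no earlier simplification of the proof in [1].

The remaining ingredients are established ones. Relative-error proximal steps go back to Solodov and Svaiter [7]. Kovalev et al. [8] combined such steps with similarity when one device solves the subproblem. Our outer argument is the lower-model technique of Nesterov [9] and Monteiro and Svaiter [10]; see also [11, 12]. The growth estimate for the acceleration coefficients follows Nesterov and Stich [13]. That control variates absorb linear offsets is also familiar, and Tang and Peng [14] use it to study the bias of SCAFFOLD.

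## 2 Problem Setup and Background

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Each $f_i$ is differentiable and $\mu$-convex for some $\mu\ge0$:

$$
f_i(u)\ge f_i(x)+\langle\nabla f_i(x),u-x\rangle+\frac\mu2\|u-x\|^2\qquad\text{for all }u,x. \tag{1}
$$

We assume that $f$ has a minimizer $x^\star$, with value $f^\star$. Smoothness is not assumed.

**Notation.** For a set $S\subseteq[n]$ of $s$ clients, $\operatorname{avg}$ denotes the mean over $i\in S$. We put $f_S=\operatorname{avg}f_i$ and $h_i=f_S-f_i$. The starting point is $x^0$, and $D=\|x^0-x^\star\|$. Formulas with $\mu$ in a denominator are read as limits when $\mu=0$. The number of rounds $R$ is always a positive integer.

### 2.1 Proximal-Point Methods on a Single Machine

The analysis of a stabilized proximal step with center $y$ and output $x^+$ needs only a convex model $\ell$ such that

$$
\ell(u)\le f(u)\qquad\text{and}\qquad f(x^+)\le \ell(u)+\frac\lambda2\|u-y\|^2\qquad\text{for all }u. \tag{2}
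$$

On one machine, $\ell$ is the right-hand side of (1) at $x=x^+$. Then (2) holds whenever $\|\nabla f(x^+)+\lambda(x^+-y)\|\le\lambda\|x^+-y\|$. Our aim is to establish (2) for a distributed round.

### 2.2 Distributed Proximal-Point Methods

A **round** with center $y$, client set $S$ and parameter $\lambda>0$ works as follows. Each client $i\in S$ returns an approximate minimizer $x_i$ of

$$
F_i(x)=f_i(x)+\langle\nabla h_i(y),x\rangle+\frac\lambda2\|x-y\|^2 .
$$

The output of the round is the point $x^+=\operatorname{avg}x_i$ together with the quadratic model

$$
\ell(u)=\operatorname{avg}\Big[f_i(x_i)+\langle\nabla f_i(x_i),u-x_i\rangle+\frac\mu2\|u-x_i\|^2\Big].
$$

We measure the local error and the step length by

$$
G^2=\operatorname{avg}\|\nabla F_i(x_i)\|^2,\qquad \rho^2=\operatorname{avg}\|x_i-y\|^2 .
$$

Jensen's inequality gives $\|x^+-y\|\le\rho$. We write $\ell_r,G_r,\rho_r$ for these objects in round $r$.

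The server steps in [1] omit the constant term of $\ell$. This does not affect their minimizers, so the algorithms below are exactly those of [1].

## 3 Stabilized DANE

> **Algorithm 1 (S-DANE [1]).** Set $v^0=x^0$. For $r=0,1,\dots$:
>
> 1. Draw a uniformly random set $S_r$ of $s$ clients.
> 2. Run a round with center $v^r$ on $S_r$, obtaining $x^{r+1}$ and $\ell_r$.
> 3. Set $v^{r+1}=\arg\min_u\{\ell_r(u)+\frac\lambda2\|u-v^r\|^2\}$.

The output is the weighted average $\bar x^R=\sum_{r=1}^Rp^rx^r\big/\sum_{r=1}^Rp^r$, where $p=1+\mu/\lambda$.

**Definition 1 (Second-order dissimilarity [1]).** The functions have *$\delta_s$-SOD* if, for every $S$ of size $s$ and all $x,y$,

$$
\operatorname{avg}\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta_s^2\|x-y\|^2. \tag{3}
$$

For $s=n$ we write $\delta=\delta_n$.

**Lemma 1 (One round).** *Assume $\delta_s$-SOD. For every round, whatever points $x_i$ are returned, and for every $u$,*

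$$
\ell(u)\le f_S(u),\qquad f_S(x^+)\le\ell(u)+\frac\lambda2\|u-y\|^2+\mathcal E,
\qquad\text{where}\quad
\mathcal E=\frac{G^2+\delta_s^2\rho^2}{\lambda}-\frac\lambda2\rho^2 .
$$

*In particular, (2) holds if $s=n$, $\lambda=2\delta$ and $G\le\delta\rho$, since then $\mathcal E\le0$.*

The proof, in Appendix A, tilts the $f_i$ by linear functions so that their gradients agree at $x^+$. This has two effects. First, Jensen's inequality becomes valid across the different functions. Second, the drift correction $\nabla h_i(y)$ becomes small, and can be counted as part of the local solver's error.

**Full Client Participation.** The main guarantee for S-DANE is the following.

**Theorem 2** ([1, Theorem 1]). *Run Algorithm 1 with $s=n$ under $\delta$-SOD, with $\lambda=2\delta>0$. Suppose that $G_r^2\le\frac{\lambda^2}4\rho_r^2$ for all $r$. Then, for every $R\ge1$,*

$$
f(\bar x^R)-f^\star\le\frac{\mu D^2}{2\big[(1+\frac{\mu}{2\delta})^R-1\big]}\le\frac{\delta D^2}{R}.
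$$

*The error is at most $\varepsilon$ once $R\ge\frac{2\delta+\mu}{\mu}\log\big(1+\frac{\mu D^2}{\varepsilon}\big)$.*

**Partial Client Participation.** Sampling requires the two further assumptions made in [1].

**Definition 2.** The functions have *$\zeta$-bounded gradient variance* ($\zeta$-BGV) if $\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. They have *$\Delta_s$-external dissimilarity* ($\Delta_s$-ED) if $\nabla(f-f_S)$ is $\Delta_s$-Lipschitz for every $S$ of size $s$.

Let $\mathbb E_r$ denote expectation conditional on the history before $S_r$ is drawn. For randomized solvers we assume $\mathbb E_r\rho_r^2<\infty$. This is automatic for deterministic solvers.

**Theorem 3** ([1, Theorems 5 and 20]). *Let $n\ge2$ and $\varepsilon>0$, and assume $\delta_s$-SOD, $\Delta_s$-ED and $\zeta$-BGV. Run Algorithm 1 with*

$$
\lambda=\frac{4\kappa}{\varepsilon}+2(\delta_s+\Delta_s)>0,\qquad\text{where}\quad\kappa=\frac{n-s}{n-1}\,\frac{\zeta^2}{s}.
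$$

*Suppose that $\mathbb E_rG_r^2\le\frac{\lambda^2}4\mathbb E_r\rho_r^2+\frac{\lambda\varepsilon}4$ for all $r$. Then $\mathbb Ef(\bar x^R)-f^\star\le\varepsilon$ once*

$$
R\ge\min\Big\{\frac{\lambda+\mu}{\mu}\log\Big(1+\frac{\mu D^2}{\varepsilon}\Big),\ \frac{\lambda D^2}{\varepsilon}\Big\}. \tag{4}
$$

Both theorems are proved in Appendix B.

## 4 Accelerated S-DANE

We state the accelerated method for full participation.

> **Algorithm 2 (Acc-S-DANE [1]).** Set $v^0=x^0$, $A_0=0$, $B_0=1$. For $r=0,1,\dots$:
>
> 1. Let $a_{r+1}>0$ solve $\lambda a_{r+1}^2=(A_r+a_{r+1})B_r$. Set $A_{r+1}=A_r+a_{r+1}$ and $B_{r+1}=B_r+\mu a_{r+1}$.
> 2. Run a round with center $y^r=(A_rx^r+a_{r+1}v^r)/A_{r+1}$ on all clients, obtaining $x^{r+1}$ and $\ell_r$.
> 3. Set $v^{r+1}=\arg\min_u\{a_{r+1}\ell_r(u)+\frac{B_r}2\|u-v^r\|^2\}$.

**Theorem 4** ([1, Theorem 6]). *Run Algorithm 2 under $\delta$-SOD, with $\lambda=2\delta>0$. Suppose that $G_r^2\le\delta^2\rho_r^2$ for all $r$, and put $\theta=\sqrt{\mu/(8\delta)}$. Then, for every $R\ge1$,*

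$$
f(x^R)-f^\star\le\frac{2\mu D^2}{\big[(1+\theta)^R-(1-\theta)^R\big]^2}\le\frac{4\delta D^2}{R^2}, \tag{5}
$$

$$
f(x^R)-f^\star\le\frac{\delta D^2}{(1+\theta)^{2(R-1)}}. \tag{6}
$$

*The error is at most $\varepsilon$ once $R\ge12\sqrt{\frac{\delta+\mu}{\mu}}\,\log\Big(1+\sqrt{\frac{\min\{\mu,\delta\}D^2}{\varepsilon}}\Big)$.*

The proof is in Appendix C. Both estimates hold for every $\mu\ge0$. In [1], (5) is stated for $\mu\le8\delta$, and (6) is stated for $\mu>8\delta$ with an extra factor of $4$.

## 5 Conclusion

After a linear normalization, a distributed round of S-DANE or Acc-S-DANE is an average of single-machine inexact proximal steps. The convergence theorems then follow by the classical argument. The accuracy conditions are unchanged, so the bounds on local work in [1] still apply. We have not reproved those bounds, nor treated the line-search variants or acceleration with sampling. As in [1], every $f_i$ is assumed to be $\mu$-convex.

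---

# Appendix

## A The One-Round Estimate (Proof of Lemma 1)

Averaging (1) with $x=x_i$ gives $\ell\le f_S$. We prove the second inequality.

Keep the points $y$ and $x_i$ fixed, and replace each $f_i$ by $f_i+\langle c_i,\cdot\rangle$, where $\operatorname{avg}c_i=0$. The function $f_S$ does not change, and $\ell$ changes by $\langle\operatorname{avg}c_i,\cdot\rangle=0$. Each $F_i$ is unchanged because $\nabla h_i(y)$ decreases by $c_i$. Conditions (1) and (3) for this set $S$ are also preserved. Taking $c_i=\nabla h_i(x^+)$, we may therefore assume that

$$
\nabla h_i(x^+)=0,\quad\text{that is,}\quad\nabla f_i(x^+)=\nabla f_S(x^+)\qquad\text{for all }i\in S.
$$

Since the gradients agree at $x^+$, convexity gives

$$
\operatorname{avg}f_i(x_i)\ge f_S(x^+)+\langle\nabla f_S(x^+),\operatorname{avg}x_i-x^+\rangle=f_S(x^+). \tag{A.1}
$$

Let $e_i=\nabla f_i(x_i)+\lambda(x_i-y)$ be the residual of the *uncorrected* proximal step. Then $e_i=\nabla F_i(x_i)-[\nabla h_i(y)-\nabla h_i(x^+)]$. By (3) and $\|x^+-y\|\le\rho$,

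$$
\operatorname{avg}\|e_i\|^2\le2G^2+2\delta_s^2\rho^2. \tag{A.2}
$$

Finally, expand $\|u-y\|^2$ around $x_i$ and complete the square in $u-x_i$:

$$
\begin{aligned}
\langle\nabla f_i(x_i),u-x_i\rangle+\frac\lambda2\|u-y\|^2
&=\langle e_i,u-x_i\rangle+\frac\lambda2\|u-x_i\|^2+\frac\lambda2\|x_i-y\|^2\\
&\ge\frac\lambda2\|x_i-y\|^2-\frac1{2\lambda}\|e_i\|^2 .
\end{aligned} \tag{A.3}
$$

By (A.2), the average of the last line is at least $-\mathcal E$. Adding (A.1), and noting that the $\mu$-term of $\ell$ is nonnegative, we obtain $\ell(u)+\frac\lambda2\|u-y\|^2\ge f_S(x^+)-\mathcal E$. ∎

## B Proofs for S-DANE

From now on, $D_r=\|v^r-x^\star\|$, so $D_0=D$.

### B.1 Full Client Participation (Proof of Theorem 2)

The point $v^{r+1}$ minimizes a quadratic with Hessian $(\lambda+\mu)I=p\lambda I$. Using the two halves of (2) in turn,

$$
\begin{aligned}
f^\star+\frac\lambda2D_r^2
&\ge\ell_r(x^\star)+\frac\lambda2D_r^2\\
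&=\ell_r(v^{r+1})+\frac\lambda2\|v^{r+1}-v^r\|^2+\frac{p\lambda}2D_{r+1}^2\\
&\ge f(x^{r+1})+\frac{p\lambda}2D_{r+1}^2 .
\end{aligned} \tag{B.1}
$$

Multiply by $p^r$ and sum over $0\le r<R$. The distances telescope, and convexity of $f$ gives

$$
f(\bar x^R)-f^\star\le\frac{\lambda D^2}{2W_R},\qquad W_R=\sum_{r=0}^{R-1}p^r=\frac\lambda\mu(p^R-1)\ge R. \tag{B.2}
$$

With $\lambda=2\delta$, these are the two stated bounds. Since $\log p\ge\mu/(\lambda+\mu)$, condition (4) implies $W_R\ge\lambda D^2/\varepsilon$. The right-hand side of (B.2) is then at most $\varepsilon/2$, which proves the round count. ∎

### B.2 Partial Client Participation (Proof of Theorem 3)

Put $m=f-f_{S_r}$, and let $\mathcal E_r$ be the remainder in Lemma 1 for round $r$. Running the chain (B.1) for $f_{S_r}$ and keeping this remainder gives

$$
f(x^{r+1})+\frac{p\lambda}2D_{r+1}^2\le f_{S_r}(x^\star)+\frac\lambda2D_r^2+\mathcal E_r+m(x^{r+1}). \tag{B.3}
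$$

We bound the last two terms. The accuracy condition and $\delta_s\le\lambda/2$ yield

$$
\mathbb E_r\mathcal E_r\le\frac\varepsilon4-\Big(\frac\lambda4-\frac{\delta_s}2\Big)\mathbb E_r\rho_r^2
=\frac\varepsilon4-\Big(\frac\kappa\varepsilon+\frac{\Delta_s}2\Big)\mathbb E_r\rho_r^2 .
$$

By $\Delta_s$-ED and $\|x^{r+1}-v^r\|\le\rho_r$,

$$
m(x^{r+1})\le m(v^r)+\|\nabla m(v^r)\|\rho_r+\frac{\Delta_s}2\rho_r^2 .
$$

Here $\mathbb E_rm(v^r)=0$. The vectors $z_i=\nabla f(v^r)-\nabla f_i(v^r)$, $i\in[n]$, sum to zero, so $\sum_{i\ne j}\langle z_i,z_j\rangle=-\sum_i\|z_i\|^2$. Hence, by $\zeta$-BGV,

$$
\mathbb E_r\|\nabla m(v^r)\|^2=\frac1{s^2}\Big(\frac sn-\frac{s(s-1)}{n(n-1)}\Big)\sum_{i=1}^n\|z_i\|^2\le\kappa .
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbb E_rm(x^{r+1})\le\sqrt{\kappa\,\mathbb E_r\rho_r^2}+\frac{\Delta_s}2\mathbb E_r\rho_r^2
\le\frac\varepsilon4+\Big(\frac\kappa\varepsilon+\frac{\Delta_s}2\Big)\mathbb E_r\rho_r^2 .
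$$

Thus $\mathbb E_r[\mathcal E_r+m(x^{r+1})]\le\varepsilon/2$, and also $\mathbb E_rf_{S_r}(x^\star)=f^\star$. Take expectations in (B.3) and sum as before to obtain

$$
\mathbb Ef(\bar x^R)-f^\star\le\frac{\lambda D^2}{2W_R}+\frac\varepsilon2 .
$$

Under (4), the first term is at most $\varepsilon/2$, as in Appendix B.1. ∎

## C Proofs for Accelerated S-DANE

### C.1 One-Step Recurrence

Write $a=a_{r+1}$ and $w=(A_rx^r+av^{r+1})/A_{r+1}$. Then $w-y^r=\frac a{A_{r+1}}(v^{r+1}-v^r)$, so the equation defining $a$ gives

$$
B_r\|v^{r+1}-v^r\|^2=A_{r+1}\lambda\|w-y^r\|^2 .
$$

The point $v^{r+1}$ minimizes a quadratic with Hessian $B_{r+1}I$. We apply, in order, the first half of (2), this minimality, the convexity of $\ell_r$, and the second half of (2):

$$
\begin{aligned}
A_rf(x^r)+af^\star+\frac{B_r}2D_r^2
&\ge A_r\ell_r(x^r)+a\ell_r(x^\star)+\frac{B_r}2D_r^2\\
&=A_r\ell_r(x^r)+a\ell_r(v^{r+1})+\frac{B_r}2\|v^{r+1}-v^r\|^2+\frac{B_{r+1}}2D_{r+1}^2\\
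&\ge A_{r+1}\Big[\ell_r(w)+\frac\lambda2\|w-y^r\|^2\Big]+\frac{B_{r+1}}2D_{r+1}^2\\
&\ge A_{r+1}f(x^{r+1})+\frac{B_{r+1}}2D_{r+1}^2 .
\end{aligned}
$$

Therefore $A_r[f(x^r)-f^\star]+\frac{B_r}2D_r^2$ is nonincreasing in $r$, and

$$
f(x^R)-f^\star\le\frac{D^2}{2A_R}. \tag{C.1}
$$

### C.2 Full Client Participation (Proof of Theorem 4)

It remains to bound $A_R$ from below, which we do following [13]. We have $B_r=1+\mu A_r$ and

$$
\sqrt{A_{r+1}}-\sqrt{A_r}\ge\frac{a_{r+1}}{2\sqrt{A_{r+1}}}=\sqrt{\frac{B_r}{8\delta}}. \tag{C.2}
$$

Since $B_r\ge\mu A_r$, this gives $\sqrt{A_{r+1}}\ge(1+\theta)\sqrt{A_r}$. Together with $A_1=1/(2\delta)$ and (C.1), this proves (6). Since $B_r\ge1$, it also gives $A_R\ge R^2/(8\delta)$, which proves (5) for $\mu=0$.

For $\mu>0$, put $\alpha_r=\sqrt{\mu A_r}$ and $\beta_r=\sqrt{B_r}=\sqrt{1+\alpha_r^2}$. By (C.2),

$$
\alpha_{r+1}\ge\alpha_r+\theta\beta_r,\qquad
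\beta_{r+1}^2\ge1+(\alpha_r+\theta\beta_r)^2=(\beta_r+\theta\alpha_r)^2+\theta^2 .
$$

In particular, $\beta_{r+1}\ge\beta_r+\theta\alpha_r$. Induction from $(\alpha_0,\beta_0)=(0,1)$ yields

$$
2\alpha_r\ge(1+\theta)^r-(1-\theta)^r,\qquad2\beta_r\ge(1+\theta)^r+(1-\theta)^r .
$$

Substituting $A_R=\alpha_R^2/\mu$ into (C.1) gives the first inequality of (5). The second follows from the binomial estimate $(1+\theta)^R-(1-\theta)^R\ge2R\theta$.

For the round count, the cases $\mu=0$ and $D=0$ follow directly from (5). Otherwise, put $t=\sqrt{\min\{\mu,\delta\}D^2/\varepsilon}$ and let $R$ be as in the theorem.

- If $\mu\le8\delta$, then $\theta\le1$. Since $\log(1+\theta)\ge\frac\theta{1+\theta}\ge\frac13\sqrt{\frac\mu{\delta+\mu}}$, we have $(1+\theta)^R\ge(1+t)^4\ge1+4t$. So (5) bounds the error by $2\mu D^2/(16t^2)\le\varepsilon$.
- If $\mu>8\delta$, then $\theta>1$. Since $R\ge12\log(1+t)$, we have $2^R\ge(1+t)^2\ge2t$. So (6) bounds the error by $\delta D^2/t^2=\varepsilon$. ∎
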